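\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\intset}[2]{[#1,#2]_{\mathbb{N}}}
\newcommand{\Acik}{A\c{c}{\i}kme\c{s}e}

\begin{document}

\title{Discrete-Time Lossless Convexification for Pointing Constraints
without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-Time Lossless Convexification (DT-LCvx) replaces a non-convex optimal
control problem with a convex one whose solutions break the original
constraints at only a few time grid points. Luo, Spada, and \Acik{} used
Lagrange duality to bound the number of these points by $n_x-1$ under a
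pointing constraint, and by $2n_x-2$ when a planar control may also be switched
off, where $n_x$ is the state dimension. This paper derives both bounds from a
single convex combination of two trajectories. The proof involves no
multipliers, adjoint equations, or normal cones, and it dispenses with Slater's
condition, the rank condition on the constraint Jacobian, and the smoothness of
the costs. An analytical example shows that both bounds are attained.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ossless} Convexification (LCvx) makes convex solvers available
for Optimal Control Problems (OCPs) in which the control magnitude is bounded
away from zero. A slack variable relaxes the non-convex bound, and one then
proves that the relaxed optimum obeys it nonetheless. The method originated in
powered descent guidance \cite{acikmese2007}. It was later adapted to
\textit{pointing constraints}, which limit the direction of the control
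\cite{acikmese2013}, and to semi-continuous inputs \cite{malyuta2020}; see
\cite{malyuta2022} for a survey.

These results concern continuous time. Once the problem is discretized, the
relaxed optimum may break the original constraints at some \textit{time grid
points}, and the question becomes how many. Luo, Echigo, and \Acik{}
\cite{luo2024} developed Discrete-Time LCvx (DT-LCvx) to answer it for magnitude
bounds, and Kiami \cite{kiami2024} treated piecewise linear controls. Luo,
Spada, and \Acik{} \cite[Theorem~5]{luo2025} obtained the bound $n_x-1$ for
pointing constraints, and the bound $2n_x-2$ for planar \textit{dual-mode}
control, which is either zero or in an annular sector.

To our knowledge, the proof in \cite{luo2025} is the only one available for
that theorem. It has five stages. Slater's condition yields Lagrange
multipliers. Stationarity gives an adjoint recursion and a normal cone
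inclusion. The normal cones of the control sets are classified. The terminal
multiplier is shown to be nonzero. Finally, a controllability condition turns
this information into a count.

\textbf{Contributions:} This work replaces the first four stages with one
elementary observation. A control that violates the magnitude bound can be moved
back and forth, at no control cost, along some subspace. If such moves could
displace the terminal state in every direction, they would correct the terminal
error made by a small step toward the cheapest control, and the solution would
not be optimal. The resulting proof of \cite[Theorem~5]{luo2025} consists of
Lemma~\ref{lem:free} and Theorem~\ref{thm:main} below. It uses only linear
algebra and the definition of convexity, and it needs three fewer hypotheses.
Section~\ref{sec:complements}, on which the proof does not depend, shows that
the bounds are tight and applies the lemma to dual-mode control in any dimension.

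The problems, the two assumptions we retain, and the final count with its split
between the two edges of the sector are those of \cite{luo2025}.
Lemma~\ref{lem:free} is a primal counterpart of the rank deficiency result
\cite[Lemma~19]{luo2024}, which is proved there with multipliers. Our argument
adapts the standard proof that inactive constraints can be deleted from a convex
program. Counting two-sided feasible directions is a classical route to
bang-bang and Shapley--Folkman theorems; see Artstein \cite{artstein1980}.

\textbf{Notation:} We write $\intset{a}{b}$ for the integers from $a$ to $b$,
$\|\cdot\|$ for the Euclidean norm, $\R w$ for the line spanned by a vector $w$,
and $w^\perp$ for its orthogonal complement. If $D$ is a subspace and $C$ a
matrix, then $CD$ is the image of $D$ under $C$. A sum of subspaces is the span
of their union.

\section{Problem formulation}
\label{sec:problem}

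All problems below share the dynamics and boundary conditions
\begin{equation}
\label{eq:dyn}
\begin{gathered}
x_{i+1}=Ax_i+Bu_i+z_i \quad \forall\, i\in\intset{1}{N},\\
x_1=\xinit,\qquad G(x_{N+1})=0.
\end{gathered}
\end{equation}
The variables are the states $x_i\in\R^{n_x}$ and the controls
$u_i\in\R^{n_u}$. The matrices $A,B$, the vectors $z_i,\xinit$, and the affine
map $G$ are given. The terminal cost $m\colon\R^{n_x}\to\R$ is convex. The
control costs $l_i\colon\R\to\R$ are convex, and strictly increasing on
$[\rmin,\infty)$ (see Remark~\ref{rem:strict}). A unit vector $\xi$ and a
constant $\gamma>0$ define the convex \textit{pointing cone}
\[
K=\{\bar u\in\R^{n_u}\mid \xi^\top\bar u\ge\gamma\|\bar u\|\}.
\]
The two non-convex problems of \cite{luo2025} follow. Constraints indexed by $i$
apply to all $i\in\intset{1}{N}$.

\vspace{0.2cm}
\textbf{Problem 1 (P1)}:
\[
\begin{array}{ll}
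\underset{x,u}{\text{minimize}} & m(x_{N+1})+\sum_{i=1}^N l_i(\|u_i\|)\\[1ex]
\text{subject to} & \text{\eqref{eq:dyn}},\quad u_i\in K,\quad
\rmin\le\|u_i\|\le\rmax.
\end{array}
\]

\textbf{Problem 2 (P2)}:
\[
\begin{array}{ll}
\underset{x,u}{\text{minimize}} &
m(x_{N+1})+\sum_{i=1}^N l_i(\max(\|u_i\|,\rmin))\\[1ex]
\text{subject to} & \text{\eqref{eq:dyn}},\quad u_i\in K,\quad
\|u_i\|\in\{0\}\cup[\rmin,\rmax].
\end{array}
\]

Their respective relaxations use slack variables $\sigma_i\in\R$.

\vspace{0.2cm}
\textbf{Problems 3 and 4 (P3, P4)}:
\[
\begin{array}{ll}
\underset{x,u,\sigma}{\text{minimize}} &
m(x_{N+1})+\sum_{i=1}^N l_i(\sigma_i)\\[1ex]
\text{subject to} & \text{\eqref{eq:dyn}},\quad (u_i,\sigma_i)\in V,
\end{array}
\]
where $V$ consists of the pairs $(\bar u,\bar\sigma)$ such that
\[
\rmin\le\bar\sigma\le\rmax,\quad \|\bar u\|\le\bar\sigma,\quad
\begin{cases}
\xi^\top\bar u\ge\gamma\bar\sigma & \text{in } P3,\\
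\bar u\in K & \text{in } P4.
\end{cases}
\]

We take $0<\rmin\le\rmax$ and $\gamma\le1$. This loses no case of the theorem in
\cite{luo2025}: Slater's condition there forces $\rmin<\rmax$ and $\gamma<1$,
and no violation can occur if $\rmin\le0$. In both problems,
\begin{equation}
\label{eq:V}
V \text{ is convex and contains } (\rmin\xi,\rmin).
\end{equation}

A grid point $i$ is a \textit{violation} for a solution of $P3$ (respectively
$P4$) if $u_i$ breaks the control constraints of $P1$ (respectively $P2$).
Membership in $V$ already gives $u_i\in K$ and $\|u_i\|\le\rmax$. A violation
therefore means
\[
\|u_i\|<\rmin \ \text{ in } P3,\qquad 0<\|u_i\|<\rmin \ \text{ in } P4.
\]

As in \cite{luo2025}, we let $n_u=2$ in $P2$ and $P4$, except in
Section~\ref{sec:higher}. The cone $K$ is then a sector,
\[
K=\{a_1w_1+a_2w_2\mid a_1,a_2\ge0\},
\]
where $w_1$ and $w_2$ are the unit vectors along its edges.

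\section{Primal proof of LCvx validity}
\label{sec:proof}

Fix an optimal solution $(x^*,u^*,\sigma^*)$ of $P3$ or $P4$, with cost $J^*$.
In this section, we first limit the directions in which its controls can move,
and then count its violations. We start from \cite[Assumption~4]{luo2025}.

\begin{assumption}[Transversality]
\label{ass:trans}
Either some $\sigma_i^*$ exceeds $\rmin$, or $x^*_{N+1}$ is not a minimizer of
$m$ on $\{y\mid G(y)=0\}$.
\end{assumption}

\begin{definition}[Free subspace]
A subspace $D\subseteq\R^{n_u}$ is free at the grid point $i$ if, for each
$d\in D$, we have $(u_i^*+sd,\sigma_i^*)\in V$ whenever $|s|$ is small enough.
\end{definition}

\begin{lemma}
\label{lem:free}
Let Assumption~\ref{ass:trans} hold, and let $D_i$ be free at $i$ for each
$i\in\intset{1}{N}$. Then $\sum_{i=1}^N A^{N-i}BD_i\neq\R^{n_x}$.
\end{lemma}

\begin{proof}
There is a point $y$ with $G(y)=0$ and
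\begin{equation}
\label{eq:cheap}
m(y)+\textstyle\sum_{i=1}^N l_i(\rmin)<J^*.
\end{equation}
Indeed, take $y=x^*_{N+1}$ in the first case of Assumption~\ref{ass:trans}, and
a zero of $G$ with $m(y)<m(x^*_{N+1})$ in the second.

Suppose that $\sum_i A^{N-i}BD_i=\R^{n_x}$. Adding vectors $d_i$ to the controls
shifts the terminal state by $\sum_i A^{N-i}Bd_i$. We can thus choose
$d_i\in D_i$ so that the controls $\hat u_i=\rmin\xi+d_i$ steer $\xinit$ to $y$.
Let $\hat x$ be their trajectory, and set $\hat\sigma_i=\rmin$.

For $0<t<1$, the point
\[
(1-t)(x^*,u^*,\sigma^*)+t(\hat x,\hat u,\hat\sigma)
\]
satisfies the affine constraints \eqref{eq:dyn}. By \eqref{eq:cheap} and
convexity, its cost is less than $J^*$. Its control and slack at $i$ equal
\[
(1-t)\Bigl(u_i^*+\frac{t}{1-t}\,d_i,\ \sigma_i^*\Bigr)+t\,(\rmin\xi,\rmin).
\]
For small $t$ this pair lies in $V$ for every $i$, by the freeness of $D_i$ and
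\eqref{eq:V}. This contradicts optimality.
\end{proof}

The count requires a controllability condition.

\begin{assumption}[Controllability from any $n_x$ grid points]
\label{ass:ctrl}
For every set $S\subseteq\intset{1}{N}$ with $n_x$ elements,
\[
\textstyle\sum_{i\in S}A^{N-i}BD=\R^{n_x},
\]
where $D=\xi^\perp$ in $P3$, and $D$ is each of $\R w_1$ and $\R w_2$ in $P4$.
\end{assumption}

If the columns of $W$ form a basis of $D$, this says that the block row
$[A^{N-i}BW]_{i\in S}$ has rank $n_x$. It is therefore exactly
\cite[Assumption~5]{luo2025}.

\begin{theorem}[Main Theorem]
\label{thm:main}
Under Assumptions~\ref{ass:trans} and~\ref{ass:ctrl}, the optimal solution
$(x^*,u^*,\sigma^*)$ has at most $n_x-1$ violations in $P3$, and at most
$2n_x-2$ violations in $P4$.
\end{theorem}

\begin{proof}
Each subspace $D$ in Assumption~\ref{ass:ctrl} is free at no more than $n_x-1$
grid points. Otherwise, taking $D_i=D$ at $n_x$ such points and $D_i=\{0\}$
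elsewhere would contradict Lemma~\ref{lem:free}. There is one such subspace for
$P3$ and there are two for $P4$, so it remains to show that one of them is free
at each violation.

At a violation, $\|u_i^*\|<\rmin\le\sigma_i^*$, so a small change of $u_i^*$ can
break only the pointing constraint. In $P3$, moving along $\xi^\perp$ leaves
$\xi^\top u_i^*$ unchanged, so $\xi^\perp$ is free. In $P4$, write
$u_i^*=a_1w_1+a_2w_2$ with $a_1,a_2\ge0$. Since $u_i^*\neq0$, some $a_j$ is
positive. It stays positive under small changes, so $\R w_j$ is free.
\end{proof}

\begin{remark}
The optimal solution was arbitrary, so Theorem~\ref{thm:main} contains
\cite[Theorem~5]{luo2025}. The latter assumes in addition that the Jacobian of
the equality constraints has full rank, that Slater's condition holds
\cite[Assumptions~1 and~2]{luo2025}, and that $m$ and $l_i$ are $C^1$.
\end{remark}

\begin{remark}
\label{rem:strict}
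The costs $l_i$ are called monotonically increasing in \cite{luo2025}. The
proof of \cite[Lemma~2]{luo2025} uses this in the strict sense, as we do, and
the theorem is false otherwise. For instance, let $m=0$, $l_i=0$, $\gamma<1$,
and $\rmin<\rmax$, with no terminal constraint. Take $\sigma_i$ slightly above
$\rmin$ and $u_i=\gamma\sigma_i\xi$. This solution is optimal and satisfies
Assumption~\ref{ass:trans}, yet every grid point is a violation.
\end{remark}

\section{Complementary analyses}
\label{sec:complements}

\subsection{Tightness for control in $\R^2$}
\label{sec:tight}

We construct problems that attain both bounds. Let $n_u=2$, $n_x\ge2$,
$N\ge2n_x-2$, $\gamma<1$, and $\rmin<\rmax$. Identify $\R^{n_x}$ with the
polynomials $p(\tau)$ of degree less than $n_x$, and set
\[
(Ap)(\tau)=p(\tau+1),\qquad m(p)=p(0),\qquad l_i(\sigma_i)=\sigma_i.
\]
Take $\xinit=0$ and $z_i=0$, with no terminal constraint. Since $m$ has no
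minimizer, Assumption~\ref{ass:trans} holds. The cost equals
$\sum_i[\sigma_i+(Bu_i)(N-i)]$, so an optimal solution is obtained by minimizing
each term separately over the compact set $V$. Define
\[
p_1(\tau)=\prod_{r=0}^{n_x-2}(\tau-r),\qquad
p_2(\tau)=\prod_{r=n_x-1}^{2n_x-3}(r-\tau).
\]
Each $p_j$ has degree $n_x-1$, so its derivatives $p_j^{(r)}$,
$r\in\intset{0}{n_x-1}$, form a basis. Taylor's formula gives
$A^kp_j=\sum_r k^rp_j^{(r)}/r!$. By the Vandermonde determinant, any $n_x$ of
the polynomials $A^kp_j$ are independent. Assumption~\ref{ass:ctrl} thus holds
for both choices of $B$ below.

For $P3$, let $B$ send $\xi$ to $0$ and a unit vector of $\xi^\perp$ to $p_1$.
At the last $n_x-1$ grid points, $(B\bar u)(N-i)=0$ for all $\bar u$. The pair
$(\gamma\rmin\xi,\rmin)$ is optimal at these points, which gives $n_x-1$
violations.

For $P4$, let $Bw_1=p_1$ and $Bw_2=p_2$. At each of the last $2n_x-2$ grid
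points, one of the two polynomials, say $p_j$, vanishes at $N-i$, and the other
is positive there. Hence $(B\bar u)(N-i)\ge0$ on $K$, and the pair
$(\rmin w_j/2,\rmin)$ is optimal. This gives $2n_x-2$ violations.

\subsection{A guarantee for dual-mode control in $\R^{n_u}$}
\label{sec:higher}

For $n_u\ge3$, problem $P4$ is proposed only as a heuristic in
\cite[Remark~3]{luo2025}. Lemma~\ref{lem:free} does not depend on $n_u$.
Combined with the classical elimination step from the proof of Carath\'eodory's
theorem, it bounds the violations of a suitably chosen optimal solution, with no
controllability assumption.

\begin{theorem}
\label{thm:higher}
Consider $P4$ with arbitrary $n_u$. If an optimal solution satisfies
Assumption~\ref{ass:trans}, then some optimal solution with the same slacks and
terminal state has at most $n_x-1$ violations.
\end{theorem}

\begin{proof}
All optimal solutions with these slacks and this terminal state satisfy
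Assumption~\ref{ass:trans}. Among them, choose $(x^*,u^*,\sigma^*)$ with the
fewest violations, and suppose that its set $S$ of violations has at least $n_x$
elements. For $i\in S$, the line $\R u_i^*$ is free, because $K$ is a cone and
$\|u_i^*\|<\sigma_i^*$. By Lemma~\ref{lem:free}, the vectors $A^{N-i}Bu_i^*$,
$i\in S$, lie in a proper subspace of $\R^{n_x}$. Hence
$\sum_{i\in S}\alpha_iA^{N-i}Bu_i^*=0$ for some scalars $\alpha_i$, not all zero.

Replace $u_i^*$ by $(1+s\alpha_i)u_i^*$ for $i\in S$, and increase $s$ from zero
until one of these controls first has norm $0$ or $\rmin$. The terminal state
and the cost are unchanged, and all pairs $(u_i,\sigma_i^*)$ remain in $V$. The
result is an optimal solution with fewer violations, a contradiction.
\end{proof}

In particular, if the optimal solution of $P4$ is unique and satisfies
Assumption~\ref{ass:trans}, it has at most $n_x-1$ violations.
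Section~\ref{sec:tight} shows that uniqueness cannot be omitted from this
statement.

\section{Conclusion}

This paper gave a primal proof of the DT-LCvx bounds $n_x-1$ and $2n_x-2$ for
pointing constraints. Each violation leaves a subspace of controls free, and at
an optimal solution these subspaces cannot move the terminal state in all
directions. Beyond convexity and increasing control costs, the argument requires
only transversality and controllability. Both bounds are tight, and the same
lemma provides a dual-mode optimal solution with at most $n_x-1$ violations in
every control dimension.

\end{document}
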